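# Stability of Active Subspaces in Infinite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active subspace operator is built from gradients, whereas discretizations and surrogates are usually judged by their values. We ask whether closeness of values forces closeness of the operators, uniformly in the dimension. For convex functionals on Hilbert space and their differences, under Gaussian or log-smooth inputs, it does: the whitened operator is 2/3-Hölder continuous in Hilbert–Schmidt norm. Neither the exponent nor the norm can be improved. For convex functionals, the same argument bounds the error of every ridge surrogate from below by the trailing spectrum. With Gaussian inputs, it also shows that the $n$-dimensional active subspace has mean squared error within a factor of order $\sqrt n$ of the best, up to a logarithm. This factor is sharp.

## 1 Introduction

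Kundu and Wycoff (2025) attach to a functional $f$ on a Hilbert space, with random input $U$, the operator
$$\mathcal C_f=\mathbb E[\nabla f(U)\otimes\nabla f(U)].$$
They motivate it by observing that discretization and active subspace analysis do not commute. Nevertheless, any computation replaces $f$ by an approximation $g$, and automatic differentiation returns the gradient of $g$.

This raises a question. *If all we know is that the values of $g$ approach those of $f$, do the two analyses agree in the limit?* The number of variables in $g$ grows under refinement, so a useful answer must be free of the dimension. We give one under a convexity assumption. Our contributions are as follows.

1. We prove a dimension-free stability bound that assumes no closeness of gradients (Theorem 1).
2. We show that its norm, exponent and moment condition are optimal. In particular, the eigenvalues converge while their sum may diverge (Theorem 2).
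3. We prove a converse to the active subspace error bound (Theorem 3).
4. We determine how far the active subspace of a convex functional can be from optimal (Theorems 4 and 5).

## 2 Motivation and Background

We first review related work. We then explain why assumptions are needed and where ours hold.

### 2.1 Guarantees for Active Subspaces

Constantine, Dow and Wang (2014) bound the error of a ridge surrogate by the sum of the trailing eigenvalues. Kundu and Wycoff (2025) and Schwab, Westermann and Zech (2026) treat Hilbert space inputs. Perturbation analyses such as Constantine and Gleich (2014) and Lam et al. (2020) take accuracy of the gradients as a hypothesis. Wycoff (2023) shows that the active subspace matrix of an interpolant can diverge under refinement.

Constantine et al. (2017) show that the active subspace is nearly stationary for the surrogate error. Zahm et al. (2020) show that it is optimal for Gaussian linear and quadratic forms, but can be the worst choice for a sum of sines. They also stress that slow spectral decay does not rule out a good surrogate. We know of no earlier converse bound or approximation ratio for convex functionals.

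### 2.2 Gradients of Convex Functions

The closest inequality to ours is due to Delalande and Mérigot (2023). For Lipschitz convex functions on a compact domain in $\mathbb R^d$, they bound $\|\nabla f-\nabla g\|_2^2$ by a multiple of $\|f-g\|_2^{2/3}$. The multiple depends on $d$, the domain and the Lipschitz constants. We obtain their exponent, by a different proof, with no dependence on dimension or Lipschitz constants.

The Hilbert–Schmidt norm has a precedent for convex sets. Ball (1993) bounded their Gaussian perimeter by $4d^{1/4}$. Nazarov (2003) showed that the maximum is of order $\|A\|_{\rm HS}^{1/2}$ when the precision matrix is $A$; see also Nadimpalli and Pascale (2025). Our extremal examples are functional analogues of Nazarov's random polytopes, built from the max-stable processes of de Haan (1984) and Smith (1990).

### 2.3 Two Obstructions to Commutativity

Let $U$ be Gaussian with covariance $K$, and let $\phi_k$ be the eigenfunctions of $K$. The functionals $k^{-1}\sin(k\langle\phi_1,u\rangle)$ tend to zero, but their operators do not. Oscillation must therefore be restricted.

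The linear functionals $\langle\phi_k,u\rangle$ also tend to zero in every $L^p$, $p<\infty$, while their operators $\phi_k\otimes\phi_k$ have norm one. Gradients must therefore be measured on the scale of the input. Following Zahm et al. (2020), we use the *whitened* operator $K^{1/2}\mathcal C_fK^{1/2}$. Its nonzero eigenvalues are the principal component variances of the warped input $\mathcal C_f^{1/2}U$ studied by Kundu and Wycoff.

### 2.4 Convexity in PDE-Constrained Optimization

A convex cost with a linear state equation gives a convex functional, and linear discretizations preserve this. The Poisson control problem of Kundu and Wycoff is an example. Minimal energy is concave in a load that enters the energy linearly, even in the presence of obstacles. Allowing differences of convex functionals also brings in every functional with a Lipschitz gradient.

## 3 Stability in Hilbert Space

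Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space. Let $\gamma=N(0,K)$, where $K$ is injective and trace class.

**Assumption 1.** The law $\rho$ of $U$ satisfies $d\rho\propto e^{-\Phi}d\gamma$, where $\Phi$ is $C^2$ and bounded below, and
$$\|I+K^{1/2}\nabla^2\Phi(u)K^{1/2}\|_{\rm op}\le L\qquad\text{for all }u.$$

The Gaussian case is $\Phi=0$, $L=1$. Multimodal laws are allowed, and no Poincaré constant enters our bounds.

Throughout, $2<p<\infty$ and $r=p/(p-2)$. We write $\|\cdot\|_p$ for the $L^p(\rho)$ norm and set $\sigma_p(f)=\|f-\mathbb Ef\|_p$.

**Definition 1.** Let
$$|f|_p=\inf\{\sigma_p(s_1)+\sigma_p(s_2)\},$$
where the infimum is over decompositions $f=s_1-s_2$ into continuous convex functionals in $L^p(\rho)$.

For convex or concave $f$ we have $|f|_p=\sigma_p(f)$. If $f+\frac\beta2\|\cdot\|^2$ is convex for some $\beta\ge0$, then $|f|_p\le\sigma_p(f)+\beta\sigma_p(\|\cdot\|^2)$.

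A functional with $|f|_p<\infty$ is locally Lipschitz, so it has a Gâteaux gradient almost everywhere (Phelps, 1978). We always assume $\mathbb E\|\nabla f(U)\|^2<\infty$, but the size of this quantity plays no role.

**Definition 2.** Put $Df=K^{1/2}\nabla f$ and
$$W_f=\mathbb E[Df\otimes Df]=K^{1/2}\mathcal C_fK^{1/2}.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, and let $\mathcal A_m$ be the span of $m$ leading eigenfunctions.

Suppose that $g(u)=\tilde g(\Pi u)$ for a bounded linear map $\Pi:\mathcal H\to\mathbb R^P$. Then $W_g=K^{1/2}\Pi^*\mathbf C\,\Pi K^{1/2}$, where $\mathbf C$ is the ordinary active subspace matrix of $\tilde g$ with input $\Pi U$. Thus $W_g$ is what one obtains by discretizing first.

**Theorem 1 (Stability).** *If $|f|_p$ and $|g|_p$ are finite, then*
$$\max\big\{\|W_f-W_g\|_{\rm HS},\ \|W_{f-g}\|_{\rm HS}\big\}\le102\,Lr\,\big(|f|_p+|g|_p\big)^{4/3}\,\sigma_2(f-g)^{2/3}.\tag{1}$$

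*Proof.* Appendix B.2.

In particular, if convex functionals $f_k$ converge to a convex $f$ in $L^p(\rho)$, then $W_{f_k}\to W_f$ in Hilbert–Schmidt norm.

The next result shows that (1) is optimal. We identify functions on $\mathbb R^d$ with functionals of the first $d$ standardized principal components of $U$.

**Theorem 2 (Sharpness).** *Let $\rho=\gamma$.*

1. *(Norm.) Suppose a norm $\|\cdot\|_*$ on symmetric $d\times d$ matrices satisfies $\|W_h\|_*\le\sigma_p(h)^2$ for all convex $h\in L^p$ on $\mathbb R^d$. Then $\|\cdot\|_*\le c_p\|\cdot\|_{\rm HS}$, where $c_p$ depends only on $p$.*
2. *(Exponent.) The exponent $2/3$ cannot be increased.*
3. *(Moments.) The constant in (1) must grow at least linearly in $r$ as $p\downarrow2$. No such bound holds for $p=2$.*
4. *(Trace.) For every convex $f\in L^4$, there are convex $f_k\to f$ in $L^4$ with $\operatorname{tr}W_{f_k}\to\infty$.*

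*Proof.* Appendix C.2.

## 4 Monte Carlo Estimation from an Approximate Model

In practice we draw independent $U_1,\dots,U_B\sim\rho$ and form
$$\widehat W=\frac1B\sum_{b=1}^B Dg(U_b)\otimes Dg(U_b).$$
Denote its eigenvalues by $\hat\lambda_i$ and its leading eigenspaces by $\widehat{\mathcal A}_m$. Put $\delta=\|\widehat W-W_f\|_{\rm HS}$, and let $P_S$ be the orthogonal projector onto a subspace $S$.

**Corollary 1.** *Let $\Delta$ be the right side of (1). Then*
$$\mathbb E\delta\le\Delta+\big(\mathbb E\|Dg\|^4/B\big)^{1/2},\qquad \sum_i(\hat\lambda_i-\lambda_i)^2\le\delta^2.$$
*If $\lambda_m>\lambda_{m+1}$, then*
$$\|P_{\widehat{\mathcal A}_m}-P_{\mathcal A_m}\|_{\rm HS}\le\frac{2\delta}{\lambda_m-\lambda_{m+1}}.$$

*Proof.* Appendix B.3.

Here $g$ may be a convex regression fitted to values of $f$. In that case no gradient of $f$ is ever evaluated.

## 5 Applications

### 5.1 Exploratory Analysis

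The active dimension is usually chosen either from a spectral gap or from the share of the trace retained. Corollary 1 shows that gaps survive approximation in value. The retained share need not: along the sequence in Theorem 2(4), the share of any fixed number of directions tends to zero.

We can also use the spectrum to rule out low-dimensional structure. Let $a\mapsto\xi_a$ be the linear isometry $\mathcal H\to L^2(\gamma)$ determined by $\xi_{K^{1/2}w}(u)=\langle w,u\rangle$. For a finite-dimensional subspace $S$, write $\xi_S=(\xi_a)_{a\in S}$ and define
$$F_S=\mathbb E[f\mid\xi_S],\qquad\varepsilon_S=f-F_S,\qquad\operatorname{MSE}(S)=\|\varepsilon_S\|_2^2.$$
The best surrogate based on any $n$ continuous linear features has this form, with $\dim S\le n$. Set
$$\omega(r,m)=\max\{\sqrt{r/m},\ r/m\}.$$

**Theorem 3 (Converse error bound).** *Let $f\in L^p$ be convex and let $\dim S=n\ge0$. Then*
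$$\Big(\sum_{i>n}\lambda_i^2\Big)^{1/2}\le72Lr\,\|\varepsilon_S\|_2\|\varepsilon_S\|_p,$$
*and for every $m\ge1$,*
$$\frac1m\sum_{i=n+1}^{n+m}\lambda_i\le72L\,\omega(r,m)\,\|\varepsilon_S\|_2\|\varepsilon_S\|_p.\tag{2}$$

*Proof.* Appendix B.4.

To express this through the MSE, suppose that $f\in L^4$ and $\varepsilon_S\ne0$. Let $\kappa=\|\varepsilon_S\|_4^4/\|\varepsilon_S\|_2^4$ be the kurtosis of the residual, and put $\ell=2+\log\kappa$. Choose $p$ so that $r=\ell$. Hölder's inequality gives
$$\|\varepsilon_S\|_p\le\kappa^{1/(2r)}\|\varepsilon_S\|_2\le\sqrt e\,\|\varepsilon_S\|_2,\tag{3}$$
and therefore
$$\operatorname{MSE}(S)\ge\frac1{119L\ell}\Big(\sum_{i>n}\lambda_i^2\Big)^{1/2}.$$
The loss $\ell$ is at most logarithmic in the error, because $\kappa\le16\sigma_4(f)^4/\operatorname{MSE}(S)^2$.

For Gaussian inputs, the best error thus lies between the $\ell^2$ norm of the trailing spectrum, up to this logarithm, and the familiar $\ell^1$ norm.

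### 5.2 Surrogate Modeling

We now compare the active subspace with an arbitrary competitor.

**Theorem 4 (Near-optimality).** *Let $\rho=\gamma$, let $f\in L^p$ be convex, and let $1\le\dim S=n\le m$. Then*
$$\operatorname{MSE}(\mathcal A_m)\le\operatorname{MSE}(S)+72\,n\,\omega(r,m)\,\|\varepsilon_S\|_2\|\varepsilon_S\|_p.$$
*The same bound holds for $\widehat{\mathcal A}_m$ after adding $2\sqrt n\,\delta$.*

*Proof.* Appendix B.5.

Combining this with (3) gives
$$\operatorname{MSE}(\mathcal A_m)\le\big(1+119\,n\,\omega(\ell,m)\big)\operatorname{MSE}(S).$$
For $m=n$ the ratio is $O(\sqrt{n\ell}+\ell)$. For $m\ge\ell n^2$ it is at most $120$. The dependence on $n$, $m$ and $r$ in Theorem 4 cannot be improved.

**Theorem 5 (Matching examples).** *Let $\rho=\gamma$. There is an absolute constant $c>0$ with the following property. For all $1\le n\le m$ and $2<p\le4$, some convex $f\in L^p$ and some $n$-dimensional $S$ satisfy*
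$$\operatorname{MSE}(\mathcal A_m)\ge c\,n\,\omega(r,m)\,\|\varepsilon_S\|_p^2>0.$$
*For $p=4$, the kurtosis of $\varepsilon_S$ is bounded by an absolute constant.*

*Proof.* Appendix C.3.

Hence, against competitors with bounded residual kurtosis, order $n^2$ active directions suffice to match $n$ arbitrary ones up to a constant factor. In the worst case that many are necessary.

## 6 Discussion

**Summary and Conclusions.** For convex functionals, discretization commutes with whitened active subspace analysis in the limit as soon as the values converge in some $L^p$ with $p>2$. The Hilbert–Schmidt norm is the strongest in which a dimension-free estimate holds. The gap between this norm and the trace norm accounts for both the instability of the retained share and the $\sqrt n$ approximation ratio.

**Future Work.** Assumption 1 excludes laws with hard boundaries, and Theorem 4 is proved only for Gaussian inputs. We have not determined whether $|f|_p$ is finite for the laminar jet and kirigami models of Kundu and Wycoff. It would also be useful to know whether a modified gradient operator can avoid the factor $\sqrt n$.

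## References

- Altschuler, J. and Chewi, S. (2023). Shifted composition II: shift Harnack inequalities and curvature upper bounds. Preprint.
- Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10.
- Bhatia, R. and Elsner, L. (1994). The Hoffman–Wielandt inequality in infinite dimensions. *Proc. Indian Acad. Sci. Math. Sci.* 104.
- Constantine, P., Dow, E. and Wang, Q. (2014). Active subspace methods in theory and practice. arXiv:1304.2070.
- Constantine, P., Eftekhari, A., Hokanson, J. and Ward, R. (2017). A near-stationary subspace for ridge approximation. arXiv:1606.01929.
- Constantine, P. and Gleich, D. (2014). Computing active subspaces with Monte Carlo. arXiv:1408.0545.
- de Haan, L. (1984). A spectral representation for max-stable processes. *Ann. Probab.* 12.
- Delalande, A. and Mérigot, Q. (2023). Quantitative stability of optimal transport maps under variations of the target measure. arXiv:2103.05934.
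- Kundu, P. and Wycoff, N. (2025). Active subspaces in infinite dimension. arXiv:2510.11871.
- Lam, R., Zahm, O., Marzouk, Y. and Willcox, K. (2020). Multifidelity dimension reduction via active subspaces. arXiv:1809.05567.
- Nadimpalli, S. and Pascale, C. (2025). On the maximal Gaussian perimeter of convex sets, revisited. arXiv:2508.20079.
- Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807.
- Negrea, J. (2022). PhD thesis, University of Toronto.
- Phelps, R. (1978). Gaussian null sets and differentiability of Lipschitz map on Banach spaces. *Pacific J. Math.* 77.
- Schwab, C., Westermann, J. and Zech, J. (2026). Operator surrogates. arXiv:2610.18210.
- Smith, R. (1990). Max-stable processes and spatial extremes. Manuscript.
- Wycoff, N. (2023). Surrogate active subspaces for jump-discontinuous functions. arXiv:2310.10907.
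- Zahm, O., Constantine, P., Prieur, C. and Marzouk, Y. (2020). Gradient-based dimension reduction of multivariate vector-valued functions. arXiv:1801.07922.

## Appendix A: Inequalities in Finite Dimension

In this appendix, norms and expectations refer to a probability measure $\mu=e^{-V}dx$ on $\mathbb R^d$. We assume that $V\in C^2$, that $\|\nabla^2V\|_{\rm op}\le L$, and that $V(x)-|x|^2/2$ is bounded below. Fix a positive definite matrix $A$ and put
$$\mathcal E(s,u)=\mathbb E\langle A\nabla s,\nabla u\rangle,\qquad\mathcal E(u)=\mathcal E(u,u),$$
$$N=N(A)=\max\{\sqrt r\,\|A\|_{\rm HS},\ r\|A\|_{\rm op}\}.$$

In Lemmas 1 and 2, $s$ is smooth and convex with bounded first and second derivatives, and $R=\langle A\nabla V,\nabla s\rangle$.

**Lemma 1.** *For every Lipschitz function $u$,*
$$\mathcal E(s,u)^2\le8\,\|R_+\|_2\,\|u\|_2\,\mathcal E(s)^{1/2}\mathcal E(u)^{1/2}.$$

*Proof.* Put $b=A\nabla s$ and $G=|A^{1/2}\nabla s|$. Convexity supplies two inequalities:
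$$\operatorname{div}b=\operatorname{tr}(A\nabla^2s)\ge0,\qquad\langle b,\nabla G\rangle\ge0\ \text{ a.e.}$$
The second holds because $G\langle b,\nabla G\rangle=\langle\nabla^2s\,b,b\rangle$, and $b=0$ wherever $G=0$.

For $\eta>0$, let $\psi=\min\{(u+\eta G)_+,\,2\eta G\}$. This function is bounded and Lipschitz, with $0\le\psi\le2\eta G$. Integration by parts gives
$$\mathbb E\langle b,\nabla\psi\rangle=\mathbb E[\psi(R-\operatorname{div}b)]\le2\eta\,\mathbb E[GR_+].$$
Almost everywhere, $\nabla\psi$ equals $\nabla u+\eta\nabla G$ on $\{|u|<\eta G\}$, and equals $0$ or $2\eta\nabla G$ elsewhere. Hence
$$\mathbb E\big[\langle b,\nabla u\rangle\,1_{|u|<\eta G}\big]\le2\eta\,\mathcal E(s)^{1/2}\|R_+\|_2.$$
On $\{|u|\ge\eta G\}$ we have
$$\langle b,\nabla u\rangle\le G\,|A^{1/2}\nabla u|\le\eta^{-1}|u|\,|A^{1/2}\nabla u|.$$
Adding the two parts,
$$\mathcal E(s,u)\le2\eta\,\mathcal E(s)^{1/2}\|R_+\|_2+\eta^{-1}\|u\|_2\,\mathcal E(u)^{1/2}.$$
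Apply this to $u$ and to $-u$, and minimize over $\eta$. ∎

**Lemma 2.** $\|R_+\|_2\le9LN\|s\|_p$.

*Proof.* The change of variable $x\mapsto\sqrt L\,x$ reduces the claim to $L=1$.

*Step 1: a family of small deformations.* For $|t|\,\|A\|_{\rm op}\le\frac12$, the map $T_t(x)=x+tA\nabla V(x)$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Define
$$\Lambda_t=V\circ T_t-V-\log\det(I+tA\nabla^2V).$$
By change of variables, $\mathbb Ee^{-\Lambda_t}=1$. The density $\chi_t$ of $(T_t)_\#\mu$ with respect to $\mu$ satisfies $\chi_t\circ T_t=e^{\Lambda_t}$.

The eigenvalues of $A\nabla^2V$ are real and at most $\|A\|_{\rm op}$ in modulus. Their squares sum to at most $\|A\|_{\rm HS}^2$. Taylor's theorem and the bound $|\log(1+z)-z|\le z^2$ for $|z|\le\frac12$ give
$$|\Lambda_t-tQ|\le t^2H,$$
where
$$Q=\langle A\nabla V,\nabla V\rangle-\operatorname{tr}(A\nabla^2V),\qquad H=\tfrac12|A\nabla V|^2+\|A\|_{\rm HS}^2.$$

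Take $h=1/(4N)$ and $t=-2(r-1)h$. Both lie in the permitted range. The terms in $Q$ cancel, leaving
$$(r-1)\Lambda_h+\tfrac12\Lambda_t\le\big(r-1+2(r-1)^2\big)h^2H\le2r^2h^2H.$$
By Cauchy–Schwarz and $\mathbb Ee^{-\Lambda_t}=1$,
$$\mathbb E\chi_h^r=\mathbb Ee^{(r-1)\Lambda_h}\le\big(\mathbb Ee^{4r^2h^2H}\big)^{1/2}.\tag{4}$$

*Step 2: the exponential moment.* We use the known fact that $\nabla V$ is sub-Gaussian (Negrea, 2022; Altschuler and Chewi, 2023). Indeed, $V(x-v)\le V(x)-\langle v,\nabla V(x)\rangle+|v|^2/2$. Exponentiating and integrating gives $\mathbb Ee^{\langle v,\nabla V\rangle}\le e^{|v|^2/2}$.

Put $v=2rhAz$ and average over $z\sim N(0,I)$. Since $4r^2h^2\|A\|_{\rm op}^2\le\frac14$, we obtain
$$\mathbb Ee^{2r^2h^2|A\nabla V|^2}\le\det(I-4r^2h^2A^2)^{-1/2}\le e^{4r^2h^2\|A\|_{\rm HS}^2}.$$
Now (4) yields $\|\chi_h\|_r\le e^{4rh^2\|A\|_{\rm HS}^2}\le e^{1/4}$.

*Step 3: convexity.* We have $hR\le s\circ T_h-s$. Since $2/p+1/r=1$,
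$$\|s\circ T_h\|_2^2=\mathbb E[s^2\chi_h]\le e^{1/4}\|s\|_p^2.$$
Hence $\|R_+\|_2\le4N(e^{1/8}+1)\|s\|_p\le9N\|s\|_p$. ∎

**Proposition 1.** *Let $\Theta=72LN$, and let $s,s_1,\dots,s_4\in L^p(\mu)$ be convex. Put $f=s_1-s_2$, $g=s_3-s_4$ and $M=\sum_i\|s_i\|_p$. Then*
$$\mathcal E(s)\le\Theta\,\|s\|_2\|s\|_p,\tag{5}$$
$$\max\{|\mathcal E(f)-\mathcal E(g)|,\ \mathcal E(f-g)\}\le\Theta\,M^{4/3}\|f-g\|_2^{2/3}.\tag{6}$$

*Proof.* Suppose first that the convex functions are smooth, with bounded first and second derivatives. The two lemmas give
$$\mathcal E(s,u)^2\le\Theta\,\|s\|_p\|u\|_2\,\mathcal E(s)^{1/2}\mathcal E(u)^{1/2}.$$
Taking $u=s$ proves (5). Substituting $\mathcal E(s)\le\Theta\|s\|_p^2$ back into this inequality gives
$$|\mathcal E(s,u)|\le\Theta^{3/4}\|s\|_p\|u\|_2^{1/2}\mathcal E(u)^{1/4}.$$

Take $u=f-g$ and $\tau=\sum_i|\mathcal E(s_i,u)|$. Both $\mathcal E(u)=\mathcal E(f-g,u)$ and $|\mathcal E(f)-\mathcal E(g)|=|\mathcal E(f+g,u)|$ are at most $\tau$. Therefore
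$$\tau\le\Theta^{3/4}M\|u\|_2^{1/2}\tau^{1/4},$$
which proves (6).

Mollification extends both bounds to Lipschitz convex functions, since the values converge uniformly and the gradients converge boundedly almost everywhere.

For a general convex $s$ and large $k$, put $s^{(k)}(x)=\inf_z\{s(z)+k|x-z|\}$. These functions are convex and Lipschitz, and they increase to $s$, so they converge in $L^p$. Almost everywhere, $|\nabla s^{(k)}|\le|\nabla s|$, and $\nabla s^{(k)}=\nabla s$ once $k\ge|\nabla s|$. Fatou's lemma gives (5), so $\nabla s\in L^2$. Dominated convergence then gives (6). ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Slicing

Let $J\subset\mathcal H$ have orthonormal basis $v_1,\dots,v_d$. Put
$$X_j=\xi_{v_j}(U),\qquad U'=U-\sum_jX_jK^{1/2}v_j.$$
Then $\langle w,U'\rangle=\xi_{P_{J^\perp}K^{1/2}w}(U)$ for every $w$. Under $\gamma$, the vector $X$ is therefore standard Gaussian and independent of $U'$. The vectors $P_{J^\perp}K^{1/2}w$ are dense in $J^\perp$, so each $\xi_a$ with $a\perp J$ is almost surely a function of $U'$.

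Under $\rho$, the law of $X$ given $U'=y$ has potential
$$V(x)=\tfrac12|x|^2+\Phi\Big(y+\sum_jx_jK^{1/2}v_j\Big)+\text{const}.$$
This satisfies the hypotheses of Appendix A. The slice $f^y(x)=f(y+\sum_jx_jK^{1/2}v_j)$ has partial derivatives $\langle Df,v_j\rangle$, and it is convex when $f$ is. Consequently, if $A\succeq0$ has range $J$, then $\operatorname{tr}(AW_f)$ is the average over $y$ of $\mathcal E(f^y)$.

### B.2 Proof of Theorem 1

Subtracting constants, write $f=s_1-s_2$ and $g=s_3-s_4$ with each $s_i$ convex and centered. Let $A\succeq0$ have finite rank and $\|A\|_{\rm HS}\le1$, so that $N(A)\le r$.

Apply (6) on each slice along the range of $A$. Let $M_y$ and $\epsilon_y$ be the values of $M$ and $\|f-g\|_2$ on the slice. By Hölder's inequality, and then those of Minkowski and Jensen,
$$\mathbb E\big[M_y^{4/3}\epsilon_y^{2/3}\big]\le(\mathbb EM_y^2)^{2/3}(\mathbb E\epsilon_y^2)^{1/3}\le\Big(\sum_i\sigma_p(s_i)\Big)^{4/3}\sigma_2(f-g)^{2/3}.$$
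Thus $|\operatorname{tr}(AT)|$ is at most $72Lr$ times the right side, for both $T=W_f-W_g$ and $T=W_{f-g}$.

Taking the supremum over $A$ bounds the Hilbert–Schmidt norms of the positive and negative parts of $T$. Combining the two parts costs a factor $\sqrt2$, and $72\sqrt2<102$. Finally, take the infimum over decompositions. ∎

### B.3 Proof of Corollary 1

Independence gives $\mathbb E\|\widehat W-W_g\|_{\rm HS}^2\le\mathbb E\|Dg\|^4/B$. With Theorem 1, this proves the first bound. The second is the Hoffman–Wielandt inequality for positive compact operators (Bhatia and Elsner, 1994).

For the third, let $P$ and $\hat P$ be the two projectors. Expanding in the eigenbasis of $W_f$ gives
$$\operatorname{tr}W_f(P-\hat P)\ge(\lambda_m-\lambda_{m+1})(m-\operatorname{tr}P\hat P)=\tfrac12(\lambda_m-\lambda_{m+1})\|P-\hat P\|_{\rm HS}^2.$$
Since $\operatorname{tr}\widehat W(P-\hat P)\le0$, the left side is at most $\delta\|P-\hat P\|_{\rm HS}$. ∎

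### B.4 Proof of Theorem 3

Let $A\succeq0$ have finite-dimensional range $J\perp S$. By Section B.1, $F_S$ is constant on almost every slice, so $\varepsilon_S$ is convex on it. Applying (5) and averaging, with the Cauchy–Schwarz and Jensen inequalities, gives
$$\operatorname{tr}(AW_f)\le72L\,N(A)\,\|\varepsilon_S\|_2\|\varepsilon_S\|_p.$$

By the min–max principle, the $j$th eigenvalue of the compression of $W_f$ to $S^\perp$ is at least $\lambda_{n+j}$. The supremum over $\|A\|_{\rm HS}\le1$ gives the first claim. For (2), let $A$ project onto $m$ leading eigenfunctions of the compression, so that $N(A)=m\,\omega(r,m)$. ∎

### B.5 Proof of Theorem 4

Let $\mathcal A$ be any finite-dimensional subspace, and put $J=(\mathcal A+S)\ominus\mathcal A$. Then $\dim J\le n$. Slice along $J$. Since $\xi_J$ is independent of $U'$ and $\xi_{\mathcal A}$ is a function of $U'$,
$$F_{\mathcal A+S}-F_{\mathcal A}=\mathbb E\big[f-\mathbb E[f\mid U']\ \big|\ \xi_{\mathcal A+S}\big].$$
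By Jensen's inequality and the Gaussian Poincaré inequality on slices, its squared norm is at most $\operatorname{tr}(P_JW_f)$. Orthogonality then gives
$$\operatorname{MSE}(\mathcal A)\le\operatorname{MSE}(\mathcal A+S)+\operatorname{tr}(P_JW_f)\le\operatorname{MSE}(S)+\operatorname{tr}(P_JW_f).$$

For $\mathcal A=\mathcal A_m$, we use $J\perp\mathcal A_m$ and $n\le m$ to obtain
$$\operatorname{tr}(P_JW_f)\le\sum_{i=m+1}^{m+n}\lambda_i\le\frac nm\sum_{i=n+1}^{n+m}\lambda_i.$$
Now apply (2).

For $\mathcal A=\widehat{\mathcal A}_m$, Corollary 1 gives instead
$$\operatorname{tr}(P_JW_f)\le\sum_{i=m+1}^{m+n}\hat\lambda_i+\sqrt n\,\delta\le\sum_{i=m+1}^{m+n}\lambda_i+2\sqrt n\,\delta,$$
and we conclude in the same way. ∎

## Appendix C: Proofs of Sharpness

### C.1 A Random Convex Function

Let $(\zeta_j,a_j)$ be a Poisson process on $\mathbb R\times\mathbb R^d$ with intensity $e^{-\zeta}d\zeta\otimes N(0,\Sigma)$. Set
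$$Z(x)=\sup_j\{\zeta_j+\langle a_j,x\rangle\}.$$
For fixed $x$, completing the square shows that the map
$$(\zeta,a)\mapsto\big(\zeta+\langle a,x\rangle-\tfrac12\langle\Sigma x,x\rangle,\ a-\Sigma x\big)$$
preserves the intensity. The point of the transformed process with the largest first coordinate has independent coordinates $\zeta^*$ and $a^*$, where
$$\mathbb P(\zeta^*>t)=1-\exp(-e^{-t}),\qquad a^*\sim N(0,\Sigma).$$

Almost surely, $Z$ is therefore finite on $\mathbb Q^d$, and hence is a finite convex function. Wherever it is differentiable and the supremum is attained, its gradient is the maximizing slope. For an independent $X\sim N(0,I_d)$, Fubini's theorem gives
$$Z(X)=\tfrac12\langle\Sigma X,X\rangle+\zeta^*,\qquad\nabla Z(X)=\Sigma X+a^*,\tag{7}$$
with $X$, $\zeta^*$ and $a^*$ independent.

**Lemma 3.** *There is an absolute constant $c>0$ such that, for all $m\ge1$ and $2<p\le4$, some nonconstant convex $h\in L^p$ of finitely many standard Gaussian variables satisfies*
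$$\lambda_m(W_h)\ge c\,\omega(r,m)\,\sigma_p(h)^2.$$

*Proof.* **Case $r\le m$.** Put $c_0=1/1500$, $k=(144/c_0)^2$ and $d=km$. Let $\theta=\sqrt{r/d}\le\frac14$ and take $\Sigma=\theta I$. Define
$$h=(Z-\theta d/2-2r)_+,\qquad Y=\tfrac\theta2(|X|^2-d)-2r,\qquad q=\mathbb Ee^Y.$$
By (7), $h(X)=(\zeta^*+Y)_+$. Jensen's inequality gives $q\ge e^{-2r}$, while
$$\mathbb Ee^{2Y}=e^{-4r}\big(e^{-\theta}(1-2\theta)^{-1/2}\big)^d\le e^{-4r+2\theta^2d}=e^{-2r}\le q.$$

For all real $t$ we have $e^{-t}-\frac12e^{-2t}\le\mathbb P(\zeta^*>t)\le e^{-t}$. It follows that
$$\mathbb P(h(X)>0)\ge q/2,\qquad\mathbb E\,h(X)^p\le\Gamma(p+1)\,q\le24q.$$
Now average over the Poisson process. By (7) and the independence of $a^*$,
$$\mathbb E\operatorname{tr}W_h\ge\theta d\,q/2=\sqrt{rd}\,q/2.$$
Since $2/p=1-1/r$ and $q\ge e^{-2r}$, we also have
$$\mathbb E\,\sigma_p(h)^2\le4(24q)^{2/p}\le96e^2q.$$
As $192e^2<1500$, some realization $h\in L^p$ satisfies $\operatorname{tr}W_h>c_0\sqrt{rd}\,\sigma_p(h)^2$. In particular it is nonconstant.

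By (2) with $S=\{0\}$, the first $m$ eigenvalues of $W_h$ sum to at most
$$72\sqrt{rm}\,\sigma_p(h)^2=\tfrac12c_0\sqrt{rd}\,\sigma_p(h)^2.$$
The remaining ones sum to at most $d\lambda_m(W_h)$. Hence
$$\lambda_m(W_h)\ge\frac{c_0}{2\sqrt k}\sqrt{r/m}\;\sigma_p(h)^2.$$

**Case $r>m$.** On $\mathbb R^m$, take $h=(\|x\|_\infty-t)_+$ with $t=\sqrt{2r}$. Put $q=m\,\mathbb P(|X_1|>t)$. Since $r\ge2$, Gaussian tail bounds give $e^{-3r}\le q\le me^{-r}\le1$.

By symmetry, $W_h=m^{-1}\mathbb P(h>0)\,I$. By Bonferroni's inequality, $\mathbb P(h>0)\ge q/2$. Also $\mathbb P(h>v)\le qe^{-tv}$ for $v\ge0$, so $\mathbb Eh^p\le24q\,t^{-p}$. Thus $\sigma_p(h)^2\le48e^3q/r$, and
$$\lambda_m(W_h)\ge\frac{r}{96e^3m}\,\sigma_p(h)^2.\qquad∎$$

### C.2 Proof of Theorem 2

(1) Let $T\succeq0$ with $\|T\|_{\rm HS}=1$. Choose $\Sigma\succeq0$ with $\Sigma+\Sigma^2=T$, so that $\|\Sigma\|_{\rm HS}\le1$. By (7), $\mathbb EW_Z=T$. Hence
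$$\|T\|_*\le\mathbb E\|W_Z\|_*\le\mathbb E\,\sigma_p(Z)^2\le4\,\big\|\zeta^*+\tfrac12(\langle\Sigma X,X\rangle-\operatorname{tr}\Sigma)\big\|_p^2.$$
Gaussian hypercontractivity bounds the last expression by $4(\|\zeta^*\|_p+p)^2$. A general symmetric $T$ is handled by splitting it into positive and negative parts.

(2) On $\mathbb R$, take $f=|x|$ and $g=\max\{|x|,t\}$, and let $t\downarrow0$. Then $W_f-W_g=\mathbb P(|X|<t)\asymp t$, whereas $\sigma_2(f-g)\le t^{3/2}$. The quantity $|f|_p+|g|_p$ stays bounded.

(3) Lemma 3 with $m=1$ gives
$$\|W_h\|_{\rm HS}\ge cr\,\sigma_p(h)^2\ge cr\,\sigma_p(h)^{4/3}\sigma_2(h)^{2/3}\ge cr\,\sigma_2(h)^2.$$
Take $f=h$ and $g=0$, and let $r\to\infty$.

(4) Take $h_m$ from Lemma 3 with $p=4$, centered and scaled so that $\sigma_4(h_m)=m^{-1/8}$. Then $\operatorname{tr}W_{h_m}\ge m\lambda_m(W_{h_m})\ge c\,m^{1/4}$. The convex functionals $f_m=f+h_m$ converge to $f$ in $L^4$, and
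$$(\operatorname{tr}W_{f_m})^{1/2}\ge(\operatorname{tr}W_{h_m})^{1/2}-(\operatorname{tr}W_f)^{1/2}\to\infty.\qquad∎$$

### C.3 Proof of Theorem 5

Take $h(x)$ from Lemma 3. With $n$ further coordinates $y$, put
$$f(x,y)=h(x)+\tfrac b2|y|^2,\qquad b=\sqrt{\lambda_m(W_h)/2}.$$
Then $W_f=W_h\oplus b^2I_n$, so $\mathcal A_m$ lies in the span of the $x$ coordinates. Therefore
$$\operatorname{MSE}(\mathcal A_m)\ge\operatorname{Var}\big(\tfrac b2|y|^2\big)=\tfrac n4\lambda_m(W_h)\ge\tfrac c4\,n\,\omega(r,m)\,\sigma_p(h)^2.$$
If $S$ is the span of the $y$ coordinates, then $\varepsilon_S=h-\mathbb Eh$. This proves the bound.

Finally, (2) gives $\lambda_m(W_h)\le72\,\omega(r,m)\,\sigma_2(h)\sigma_p(h)$. Comparison with Lemma 3 yields $\sigma_p(h)\le72\,\sigma_2(h)/c$, which bounds the kurtosis when $p=4$. ∎
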